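\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf The Exact Minimax Bias of Non-convex M-estimators with Nonincreasing Weights under Gaussian Design and Response Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how robust a non-convex M-estimator can be in linear regression when a fraction $\delta<1/2$ of the responses are outliers that may depend on the covariates. The design is standard Gaussian and the noise is a scale mixture of centered Gaussians. We consider even losses whose score $\psi$ is bounded and nonnegative on $(0,\infty)$ and whose weight $\psi(t)/t$ is nonincreasing, such as those of Huber, Welsch, Tukey, Andrews and Hampel. In every dimension and for every $\delta$, we construct a single outlier distribution under which every global minimizer of every such population risk is at least as biased as least absolute deviations is in its worst case. For $N(0,\sigma^2)$ noise the minimax bias in this class is exactly $\sigma\delta/\sqrt{1-2\delta}$, and only multiples of the absolute loss attain it. The lower bound also covers least trimmed squares, S- and MM-estimators built from these losses, and $\ell_1$-penalized estimators when one coefficient is at least as large as the bound. For Gaussian noise we prove two further results. The condition on the weight can be dropped when $\delta\le1/4$, and at the cost of a factor of at most two otherwise. As $\delta\to1/2$, the optimally tuned Welsch estimator has maximum bias of order $(1-2\delta)^{-3/2}$, against the optimal $(1-2\delta)^{-1/2}$.
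\end{abstract}

\section{Introduction}

Non-convex losses are used in regression because they can discard an outlier, whereas a convex loss can only limit its influence. The price is a harder optimization problem. \citet{zhang} studied both sides of this trade under the gross error model
\begin{equation}\label{model}
y_i=\ip{\theta_0}{x_i}+\epsilon_i,\qquad \epsilon_i\mid x_i\sim(1-\delta)f_0+\delta\, g(\cdot\mid x_i),\qquad i=1,\dots,n.
\end{equation}
Here the pairs $(x_i,y_i)\in\R^p\times\R$ are i.i.d., $f_0$ is the density of the regular noise, and the outlier density $g$ is arbitrary and may depend on $x_i$. For smooth losses with bounded score, they proved that all stationary points of the population risk lie within $\eta_0=C_1\delta/(1-\delta)$ of $\theta_0$, and that the stationary point is unique when $\delta$ is small. In their examples, $C_1$ grows exponentially with the squared radius of the parameter space.

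This paper asks how small the bias can be made by a better analysis, a better loss or a better algorithm. We grant the statistician unlimited computation, so that only \emph{global} minimizers count, and we let the loss be tuned with full knowledge of the data distribution. For Gaussian design and the usual class of losses, none of this improves on the worst-case bias of least absolute deviations (LAD), which is a linear program.

The first part of the paper concerns the low-dimensional problem
\begin{equation}\label{low}
\underset{\|\theta\|_2\le r}{\text{Minimize:}}\quad \hat R_n(\theta):=\frac1n\sum_{i=1}^n\rho(y_i-\ip{\theta}{x_i}).
\end{equation}
The second part allows $p\gg n$ with a sparse $\theta_0$, and concerns
\begin{equation}\label{high}
\underset{\|\theta\|_2\le r}{\text{Minimize:}}\quad \hat L_n(\theta):=\hat R_n(\theta)+\lambda_n\|\theta\|_1 .
\end{equation}

We make three contributions, all for standard Gaussian design. First, for Gaussian scale mixture noise and monotone Lipschitz losses with nonincreasing weights, we find the exact minimax bias for every $p$ and every $\delta<1/2$. For $N(0,\sigma^2)$ noise it equals
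\[
\frac{\sigma\delta}{\sqrt{1-2\delta}},
\]
and LAD is the only estimator in the class that attains it. Second, our least favourable outlier distribution does not depend on the loss. The bound therefore survives estimated scales and trimming, and it survives shrinkage when the signal is not too small. Third, for Gaussian noise we quantify the cost of Welsch's loss, the main example of \citet{zhang}. Near $\delta=1/2$ it is worse than LAD by a factor of order $1/(1-2\delta)$, even with the best tuning.

The usual proof of a bias lower bound exhibits two parameters that generate the same contaminated distribution. No such pair exists in (\ref{model}) under Gaussian design. Two regression hyperplanes are far apart at large $x$, and they cannot both carry more than half of the conditional mass. We prove an inequality instead. Under our outlier distribution, reflecting a nearby $\theta$ \emph{away} from $\theta_0$ across a fixed hyperplane lowers the risk of all losses in the class at once. The inequality follows from an exact identity, which we obtain by writing the size of one covariate as the length of a planar Gaussian vector.

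\subsubsection*{Related works}

\citet{huber64} proved that the median has minimax bias for location, by making the contaminated distribution symmetric about a wrong point. Our use of a reflection is modelled on that idea, although exact symmetry is impossible here. In regression with contaminated \emph{covariates}, \citet{myz} showed that the minimax M-estimator with general scale is an S-estimator with a jump loss, so non-convexity wins in that model. \citet{yz} extended the result by comparing residual distributions at two parameter values, a viewpoint that we also use. See \citet{bmt} for maximum bias curves in the same model. Contamination of the responses alone has been treated for infinitesimal neighbourhoods by \citet{huber83}, \citet{bickel} and \citet{rieder}. There the bias is determined by the influence function, and the optimality of sign scores is classical. These local arguments do not locate the global minimizer of a non-convex risk at fixed $\delta$.

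The landscape analysis of \citet{zhang} builds on \citet{mbm}; see also \citet{loh}. Error rates under adversarial response outliers were obtained by \citet{dt} for the penalized Huber estimator and by \citet{hns} for the Welsch estimator. The latter paper also shows that Welsch's loss removes the bias caused by sufficiently remote outliers. This is consistent with our results, which concern the worst case.

The closest recent work is \citet{dgkpx}, who study (\ref{model}) with Gaussian design and Gaussian noise. When $\delta+\sqrt{p/n}$ is below a small constant, they prove that LAD has error $O(\sigma\delta+\sigma\sqrt{p/n})$. They also show that the minimax rate over all estimators is smaller, namely $\sigma\sqrt{p/n}+\sigma\delta/\sqrt{\log(n\delta^2/p+e)}$. It is attained by a depth estimator that selects observations according to their covariates. Finally, they give statistical query and low-degree evidence that efficient algorithms cannot improve on the order $\sigma\delta$. These results leave open what a non-convex M-estimator could achieve if it were computed exactly. Our bound involves no restriction on computation, has the exact constant, and holds up to $\delta=1/2$. To our knowledge it is new.

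\medskip\noindent\textbf{Notations.}
The letter $Z$ denotes a standard normal variable independent of everything else, $\phi$ is its density, and $m=\E|Z|=\sqrt{2/\pi}$. We write $a\wedge a'=\min(a,a')$. Throughout, $0<\delta<1/2$ and $\kappa=\delta/(1-\delta)$.

\medskip\noindent\textbf{Organization.}
Section 2 gives the minimax bias and its finite-sample form. Section 3 treats the penalized problem, and Section 4 the losses of Huber and Welsch. Section 5 concludes. All proofs are in the Appendix.

\section{Minimax bias in the low-dimensional regime}

We first state the assumptions, then solve the population problem, and finally pass to the empirical risk.

\begin{assumption}\label{A1}
\begin{description}
\item[(a)] The covariate vector $x$ has distribution $N(0,I_p)$.
\item[(b)] $f_0$ is the density of $\sigma Z$, where $\sigma>0$ is a constant or a random variable independent of $Z$.
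\end{description}
\end{assumption}

\begin{assumption}\label{A2}
\begin{description}
\item[(a)] $\rho(t)=\int_0^t\psi$, where $\psi$ is odd and Borel, $0\le\psi\le L$ on $(0,\infty)$ for some finite $L$, and $\psi$ is not almost everywhere zero.
\item[(b)] The weight $\psi(t)/t$ is nonincreasing on $(0,\infty)$.
\end{description}
\end{assumption}

Assumption \ref{A1}(b) includes Gaussian, Student, Laplace and logistic noise \citep{am}. Assumption \ref{A2}(b) says that larger residuals never receive larger weights in iteratively reweighted least squares. It holds for the absolute, Huber, Welsch, Tukey, Andrews, Hampel, Cauchy and truncated quadratic losses, with any tuning. We assume neither convexity nor smoothness.

The population risk is
\[
R(\theta)=\E[\rho(y-\ip{\theta}{x})-\rho(\epsilon)],
\]
which is finite because $\rho$ is Lipschitz. Fix $p$ and $f_0$. The \emph{maximum bias} $B(\rho,\delta)$ is the supremum of $\|\hat\theta-\theta_0\|_2$ over all $r>0$, all $\|\theta_0\|_2\le r/3$, all outlier densities $g$, and all global minimizers $\hat\theta$ of $R$ on $\{\|\theta\|_2\le r\}$. Let $b>0$ be the unique solution of
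\begin{equation}\label{b}
\E\,\frac{b}{\sqrt{\sigma^2+b^2}}=\frac{\delta}{1-\delta}.
\end{equation}
When $\sigma$ is constant, $b=\sigma\delta/\sqrt{1-2\delta}$.

We now define the least favourable outliers. Fix a unit vector $u$ and put $z=\ip{u}{x}$. Let $\sigma_*$ have the law of $\sigma$ reweighted by $\kappa^{-1}b/\sqrt{\sigma^2+b^2}$, which is a probability law by (\ref{b}). Let $N_1,N_2$ be standard normal, with $x,\sigma_*,N_1,N_2$ independent. Then $g^*_u$ is the conditional density, given $x$, of
\begin{equation}\label{gstar}
\epsilon=bz+\sgn(z)\,A,\qquad A=\sqrt{(b|z|+\sigma_*N_1)^2+(\sigma_*N_2)^2}.
\end{equation}
For large $|z|$ these outliers resemble regular data with parameter $\theta_0+2bu$. The second noise coordinate keeps all of them on the far side of the regression hyperplane of $\theta^*:=\theta_0+bu$.

We say that $J:\R^p\to\R\cup\{+\infty\}$, not identically $+\infty$, \emph{shrinks along $u$} if $J(au+w)\le J(a'u+w)$ whenever $|a|\le|a'|$ and $w\perp u$. The ridge penalty and the constraint $\|\theta\|_2\le r$ shrink along every $u$. The $\ell_1$, $\ell_0$, SCAD and MCP penalties shrink along the coordinate axes.

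\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, with any $p\ge1$ and $0<\delta<1/2$.
\begin{description}
\item[(a)] If $g=g_u^*$, every global minimizer $\hat\theta$ of $R$ on $\R^p$ satisfies $\ip{\hat\theta-\theta_0}{u}\ge b$. If also $\ip{\theta_0}{u}\le-b$, the same holds for every global minimizer of $R+J$, for any $J$ that shrinks along $u$.
\item[(b)] If $\rho(t)=|t|$, then for every $g$, all minimizers of $R$ on a ball containing $\theta_0$ lie within distance $b$ of $\theta_0$.
\item[(c)] $B(\rho,\delta)\ge b$, with equality if and only if $\rho$ is a multiple of $|t|$.
\end{description}
\end{theorem}

Part (b) is a routine gradient calculation. Part (a) rests on the following lemma. Write a general parameter as
\begin{equation}\label{coord}
\theta=\theta^*-vu+w,\qquad v\in\R,\quad w\perp u,
\end{equation}
and for $v>0$ put $\theta^\sharp=\theta^*+(v\wedge b)u+w$. For $0<v\le b$, this is the mirror image of $\theta$ in the hyperplane through $\theta^*$ orthogonal to $u$.

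\begin{lemma}[Reflection identity]\label{key}
Let Assumptions \ref{A1} and \ref{A2}(a) hold, and let $g=g_u^*$. Let $U=(U_1,U_2,U_3)$ be uniform on the unit sphere of $\R^3$ and independent of $\sigma$. Put $G(q)=\E\rho(\sqrt q\,Z)$, $s^2=\sigma^2+b^2$ and
\[
Q=\sigma^2+\|w\|_2^2+(b+vU_1)^2+\frac{\sigma^2v^2}{s^2}(1-U_1^2).
\]
\begin{description}
\item[(a)] For $0<v\le b$,
\begin{equation}\label{identity}
R(\theta)-R(\theta^\sharp)=4(1-\delta)bv\;\E\left[\Big(1+\frac{bvU_1}{s^2}\Big)\Big\{G'\Big(Q-\frac{\sigma^2v^2U_3^2}{s^2}\Big)-G'(Q)\Big\}\right].
\end{equation}
\item[(b)] $\nabla R(\theta^*)=0$.
\item[(c)] If Assumption \ref{A2}(b) also holds, then for every $D>0$ there is $c>0$, depending only on $\rho,f_0,\delta,D$, such that
\[
R(\theta)-R(\theta^\sharp)\ge c\,(v\wedge b)^3\qquad\text{whenever } v>0 \text{ and } \|w\|_2\le D.
\]
\end{description}
\end{lemma}

Two remarks explain the scope of the lemma. First, part (b) needs no condition on the weight. Under Assumption \ref{A1}, and for $r\ge3b$, no radius $\eta_0<b$ can therefore contain all stationary points for all $g$, whichever loss of \citet{zhang} is used. Second, neither $g_u^*$ nor the map $\theta\mapsto\theta^\sharp$ depends on $\rho$, so choosing the loss from the data distribution does not help.

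The next corollary applies the second remark to three standard estimators. Given a bounded loss $\rho$ and $0<k<\sup\rho$, the S-functional minimizes the scale $S(\theta)$ defined by $\E\rho((y-\ip{\theta}{x})/S(\theta))=k$. An MM-functional globally minimizes the risk of a second loss, rescaled by the minimal scale. The least trimmed squares functional minimizes the mean of the smallest fraction $h\in(0,1)$ of the squared residuals. The corollary also shows that smooth tractable losses approach the bound.

\begin{corollary}\label{cor}
Let Assumption \ref{A1} hold.
\begin{description}
\item[(a)] Under $g_u^*$, every value of the least trimmed squares functional, and of any S- or MM-functional whose losses satisfy Assumption \ref{A2}, is at distance at least $b$ from $\theta_0$.
\item[(b)] For $\rho(t)=\sqrt{t^2+a^2}-a$ with $a>0$, the risk is strictly convex for every $g$, and $B(\rho,\delta)\to b$ as $a\downarrow0$.
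\end{description}
\end{corollary}

\citet{zhang} do not impose Assumption \ref{A2}(b). For Gaussian noise, a simpler construction with all outliers on one hyperplane handles the remaining losses. It gives the exact constant for $\delta\le1/4$, and a constant within a factor of two beyond that.

\begin{theorem}\label{mono}
Let Assumptions \ref{A1} and \ref{A2}(a) hold with constant $\sigma$.
\begin{description}
\item[(a)] If $\delta\le1/4$, then $B(\rho,\delta)\ge b$.
\item[(b)] For every $\delta<1/2$, $B(\rho,\delta)\ge b\,\dfrac{2\sigma+b}{2\sigma+2b}>\dfrac b2$.
\end{description}
\end{theorem}

To pass to the empirical risk we use a standard uniform bound.

\begin{lemma}\label{unif}
Under Assumptions \ref{A1} and \ref{A2}(a), for every $g$ and every bounded $\mathcal D\subset\R^p$,
\[
\E\sup_{\Delta\in\mathcal D}\big|\hat R_n(\theta_0+\Delta)-\hat R_n(\theta_0)-R(\theta_0+\Delta)\big|\le\frac{4L}{\sqrt n}\,\E\sup_{\Delta\in\mathcal D}|\ip{\Delta}{x}|.
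\]
\end{lemma}

\begin{theorem}\label{finite}
Let Assumptions \ref{A1} and \ref{A2} hold, let $\|\theta_0\|_2\le r/3$ and $0<\beta<1$. There is a constant $C$, depending only on $\rho,f_0,\delta,r,\beta$, such that each of the following holds with probability at least $1-\beta$.
\begin{description}
\item[(a)] If $\|\theta_0\|_2\ge b$ and $g=g_u^*$ with $u=-\theta_0/\|\theta_0\|_2$, every global minimizer of (\ref{low}) satisfies $\|\hat\theta_n-\theta_0\|_2\ge b-C(p/n)^{1/6}$.
\item[(b)] If $\rho(t)=|t|$ and $g$ is arbitrary, every minimizer of (\ref{low}) satisfies $\|\hat\theta_n-\theta_0\|_2\le b+C(p/n)^{1/4}$.
\end{description}
\end{theorem}

Thus the constant $b$ is sharp whenever $p=o(n)$. We have not optimized the exponents of the remainders.

\section{Minimax bias of penalized M-estimators in the high-dimensional regime}

The outliers (\ref{gstar}) act in a single direction. We may take it to be a coordinate axis in the support of $\theta_0$, oriented so that the outliers and the penalty pull the same way. Let $\theta_0$ have at most $s_0$ nonzero entries, and put
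\[
a_n=\Big(\sqrt{s_0}+\frac1{\lambda_n}\Big)\sqrt{\frac{\log(2p)}{n}}.
\]

\begin{theorem}\label{sparse}
Let Assumptions \ref{A1} and \ref{A2} hold with $\E\sigma<\infty$. Let $\|\theta_0\|_2\le r/3$, $\lambda_n>0$ and $0<\beta<1$. There is a constant $C$, depending only on $\rho,f_0,\delta,r,\beta$, such that each of the following holds with probability at least $1-\beta$.
\begin{description}
\item[(a)] Suppose $|\theta_{0j}|\ge b$ for some $j$. Let $g=g_u^*$, where $u$ is $-\sgn(\theta_{0j})$ times the $j$th coordinate vector. Then every global minimizer of (\ref{high}) satisfies
\[
\|\hat\theta_n-\theta_0\|_2\ge|\hat\theta_{nj}-\theta_{0j}|\ge b-Ca_n^{1/3}.
\]
\item[(b)] If $\rho(t)=|t|$ and $g$ is arbitrary, every minimizer of (\ref{high}) satisfies
\[
\|\hat\theta_n-\theta_0\|_2\le b+C(a_n+\lambda_n\sqrt{s_0})^{1/2}.
\]
\end{description}
\end{theorem}

Suppose that $\delta$ is fixed and $s_0\log p=o(n)$. The penalty level of \citet{zhang}, of order $\sqrt{(\log p)/n}+\delta/\sqrt{s_0}$, gives $a_n\to0$, so the error in (a) is at least $b-o(1)$. Penalized LAD has error at most $b+o(1)$ whenever $\sqrt{(\log p)/n}\ll\lambda_n\ll1/\sqrt{s_0}$. Note that the high-dimensional theorem of \citet{zhang} assumes bounded covariates. Theorem \ref{sparse} concerns the Gaussian design used in their simulations.

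\section{Examples}

We now measure how far the two losses considered by \citet{zhang} are from the optimum. In this section Assumption \ref{A1} holds with constant $\sigma$.

\subsection{Maximum bias under Huber's loss}

Huber's loss has score $\psi(t)=\min(t,\alpha)$ for $t>0$. It is convex, so its maximum bias follows from an elementary calculation, which we record for comparison.

\begin{proposition}\label{huber}
For Huber's loss, $B(\rho,\delta)$ is the unique solution $t>0$ of
\[
t\,\PP\big(\sqrt{\sigma^2+t^2}\,|Z|\le\alpha\big)=\kappa\alpha m .
\]
For fixed $\alpha$, $B(\rho,\delta)/b\to\sqrt{1+\alpha^2/(3\sigma^2)}$ as $\delta\to1/2$.
\end{proposition}

For the customary choice $\alpha=1.345\sigma$, the limit is about $1.27$.

\subsection{Maximum bias under Welsch's loss}

Welsch's loss is $\rho_\alpha(t)=(1-e^{-\alpha t^2/2})/\alpha$. Its ratio to the optimum is unbounded, even if $\alpha$ is chosen optimally for each $\delta$.

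\begin{proposition}\label{welsch}
There are absolute constants $c,C>0$ such that, for all $p\ge1$ and $1/4\le\delta<1/2$,
\[
\frac{c\,\sigma}{(1-2\delta)^{3/2}}\le\inf_{\alpha>0}B(\rho_\alpha,\delta)\le\frac{C\sigma}{(1-2\delta)^{3/2}}.
\]
\end{proposition}

Two effects multiply. To keep the bias finite, the width $\alpha^{-1/2}$ of the loss must be at least of order $\sigma(1-2\delta)^{-1/2}$. The outliers can then move the global minimizer by a number of widths of order $(1-2\delta)^{-1}$.

\section{Conclusions}

For Gaussian design, Gaussian scale mixture noise and the losses of Assumption \ref{A2}, worst-case bias and tractability do not conflict. The smallest maximum bias is the solution $b$ of (\ref{b}). It is attained by a convex loss, and every non-convex loss in the class is strictly worse, even when minimized globally. In this setting the radius $\eta_0$ of \citet{zhang} can be brought arbitrarily close to $b$, but not below it.

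The result has limits. It concerns criteria that see the data only through the residuals, and estimators that also use the covariates can do better \citep{dgkpx}. We have not determined the exact constant for global minimizers when $\delta>1/4$ and the weight is not monotone. The reflection identity relies on Gaussian design, and we do not know for which other designs LAD is minimax.

\section{Appendix}

We begin with three facts that hold under Assumptions \ref{A1} and \ref{A2}(a). First,
\begin{equation}\label{G}
G(q)=\int_0^\infty\psi(t)\,\PP(\sqrt q\,|Z|>t)\,dt,\qquad G'(q)=\frac{\E[Z\psi(\sqrt q\,Z)]}{2\sqrt q},
\end{equation}
and $G'$ is positive and continuous on $(0,\infty)$.

Second, $\rho$ is Lipschitz and $y$ has a density given $x$. Dominated convergence therefore gives $\nabla R(\theta)=-\E[\psi(y-\ip{\theta}{x})x]$. This is continuous in $\theta$, because translation is continuous in $L^1$. The regular observations contribute $(1-\delta)F(\|\theta-\theta_0\|_2)$ to $R(\theta)$, where $F(t)=\E[G(\sigma^2+t^2)-G(\sigma^2)]$. Hence, for every $g$, every unit vector $u'$ and $t>0$,
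\begin{equation}\label{radial}
\begin{gathered}
\ip{\nabla R(\theta_0+tu')}{u'}\ge(1-\delta)\{F'(t)-\kappa mL\},\\
F'(t)=\E\Big[\frac{t}{\sqrt{\sigma^2+t^2}}\,|Z|\,\psi\big(\sqrt{\sigma^2+t^2}\,|Z|\big)\Big].
\end{gathered}
\end{equation}

Third, lower bounds on $B$ may use outliers that have no density. Adding independent $N(0,h^2)$ noise to the outliers gives them a density and changes $R$ by at most $2Lh$, uniformly in $\theta$. As $h\downarrow0$, every limit point of minimizers on a ball is a minimizer for the original outliers.

\medskip\noindent\textbf{Proof of Lemma \ref{key}.}
Part (a). We first treat $\sigma$ as a fixed number and let $A$ be as in (\ref{gstar}) with $\sigma_*=\sigma$. Recall that the projection of $U$ on any unit vector is uniform on $[-1,1]$.

\emph{Step 1: regular observations.} Their residuals at $\theta$ and $\theta^\sharp$ are centered normal, with variances $q_-$ and $q_+$ respectively, where $q_\pm=\sigma^2+\|w\|_2^2+(b\pm v)^2$. As a function of $U_1$, the quantity $Q$ equals $q_\pm$ at $U_1=\pm1$, and
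\[
\frac{dQ}{dU_1}=2v(b+vU_1)-\frac{2\sigma^2v^2U_1}{s^2}=2bv\Big(1+\frac{bvU_1}{s^2}\Big).
\]
Integrating over $U_1\in[-1,1]$ gives
\begin{equation}\label{clean}
G(q_+)-G(q_-)=4bv\,\E\Big[\Big(1+\frac{bvU_1}{s^2}\Big)G'(Q)\Big].
\end{equation}

\emph{Step 2: outliers.} An outlier has residual $\sgn(z)(A+v|z|)-\ip{w}{x}$ at $\theta$, and $\ip{w}{x}$ is independent of $(z,A)$. Since $\rho$ is even, its expected loss at $\theta$ minus its expected loss at $\theta^\sharp$ is
\[
\Omega=\E\big[\rho(A+v|z|+\|w\|_2Z)-\rho(A-v|z|+\|w\|_2Z)\big].
\]
We claim that
\begin{equation}\label{out}
\Omega=4sv\,\E\Big[\Big(1+\frac{bvU_1}{s^2}\Big)G'(Q_0)\Big],
\end{equation}
where
\[
Q_0=Q-\frac{\sigma^2v^2U_3^2}{s^2}=\sigma^2+\|w\|_2^2+(b+vU_1)^2+\frac{\sigma^2v^2U_2^2}{s^2}.
\]
We can write $\Omega=2v\,\E[|z|\psi(A+v|z|U_1+\|w\|_2Z)]$. By this formula, (\ref{G}) and $Q_0\ge\sigma^2$, each side of (\ref{out}) is the integral of the odd function $\psi$ against a finite signed measure that does not depend on $\psi$. The odd part of such a measure is determined by its sine transform. It therefore suffices to verify (\ref{out}) for
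\[
\psi(t)=\omega\sin\omega t,\qquad\rho(t)=1-\cos\omega t,\qquad G'(q)=\tfrac12\omega^2e^{-\omega^2q/2},\qquad\omega>0.
\]
Both sides then depend on $w$ only through the factor $e^{-\omega^2\|w\|_2^2/2}$. So we take $w=0$, in which case $\Omega=2\E[\sin(\omega A)\sin(\omega v|z|)]$.

\emph{Step 3: passing to the plane.} Let $\zeta$ and $N$ be independent $N(0,I_2)$ vectors, independent of $U$, and put $\xi=b\zeta+\sigma N$. We write $|\cdot|$ for length in $\R^2$. On $(0,\infty)$, the density of $|\zeta|$ is $te^{-t^2/2}$ and the density of $|z|$ is $me^{-t^2/2}$. By rotation invariance, the law of $|\xi|$ given $|\zeta|=t$ is the law of $A$ given $|z|=t$. Thus, with $\bar U=(U_1,U_2)$,
\[
\Omega=2m\,\E\Big[\sin(\omega|\xi|)\frac{\sin(\omega v|\zeta|)}{|\zeta|}\Big]=2m\omega v\,\E\big[\sin(\omega|\xi|)\cos(\omega v\ip{\bar U}{\zeta})\big].
\]
The last equality holds because, given $\zeta$, $\ip{\bar U}{\zeta}$ is uniform on $[-|\zeta|,|\zeta|]$.

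Now regress $\zeta$ on $\xi$. We have $\xi\sim N(0,s^2I_2)$ and $\zeta=(b/s^2)\xi+(\sigma/s)N'$, where $N'\sim N(0,I_2)$ is independent of $\xi$. Average over $N'$, and use the rotation invariance of $\bar U$ to replace $\ip{\bar U}{\xi}$ by $U_1|\xi|$. This gives
\[
\Omega=2m\omega v\,\E\Big[\sin(\omega|\xi|)\cos\Big(\frac{\omega bvU_1|\xi|}{s^2}\Big)\exp\Big(-\frac{\omega^2\sigma^2v^2|\bar U|^2}{2s^2}\Big)\Big].
\]
By the symmetry $U_1\mapsto-U_1$, the product of the sine and the cosine may be replaced by $\sin(k|\xi|)$, where $k=\omega(1+bvU_1/s^2)$. For fixed $k$, integration by parts gives
\[
\E\sin(k|\xi|)=\int_0^\infty te^{-t^2/2}\sin(skt)\,dt=\frac{sk}{m}\,e^{-s^2k^2/2}.
\]
Moreover,
\[
s^2\Big(1+\frac{bvU_1}{s^2}\Big)^2+\frac{\sigma^2v^2(U_1^2+U_2^2)}{s^2}=s^2+2bvU_1+v^2U_1^2+\frac{\sigma^2v^2U_2^2}{s^2}=Q_0 .
\]
Hence $\Omega=2sv\omega^2\,\E[(1+bvU_1/s^2)e^{-\omega^2Q_0/2}]$, which is (\ref{out}).

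\emph{Step 4: averaging over $\sigma$.} The definition of $\sigma_*$ and the relation $\delta/\kappa=1-\delta$ give
\begin{equation}\label{avg}
R(\theta)-R(\theta^\sharp)=(1-\delta)\,\E_\sigma\Big[\frac bs\,\Omega-\{G(q_+)-G(q_-)\}\Big].
\end{equation}
Each of the two terms in the brackets is at most $2Lv$ in absolute value. Substituting (\ref{clean}) and (\ref{out}) proves (\ref{identity}).

Part (b). Take $w=0$, divide (\ref{avg}) by $2v$ and let $v\downarrow0$. For each $\sigma$ the quotient tends to zero, by (\ref{clean}), (\ref{out}) and the continuity of $G'$. Bounded convergence gives $\ip{\nabla R(\theta^*)}{u}=0$. The other components vanish because $R(\theta^*+w)=R(\theta^*-w)$ for $w\perp u$.

Part (c). The weight is nonincreasing and tends to zero at infinity. Hence $\psi(t)/t=\nu((t,\infty))$ for almost all $t>0$, where $\nu$ is a nonzero measure on $(0,\infty)$. By (\ref{G}) and Tonelli's theorem,
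\[
G'(q)=\frac12\int\E\big[Z^2\mathbf 1\{|Z|<a/\sqrt q\}\big]\,\nu(da),
\]
and so, for $0<q_1<q_2$,
\begin{equation}\label{concave}
G'(q_1)-G'(q_2)=\int_{q_1}^{q_2}\Big\{\frac1{2q^{5/2}}\int a^3\phi(a/\sqrt q)\,\nu(da)\Big\}\,dq .
\end{equation}
The expression in braces is bounded away from zero on compact subsets of $(0,\infty)$.

Let $0<v\le b$. Then $bv<s^2$, so the integrand in (\ref{identity}) is nonnegative. Choose $0<\sigma_1\le\sigma_2$ with $\PP(\sigma_1\le\sigma\le\sigma_2)>0$, and restrict the expectation to this event and to $U_1\ge0$. There $Q_0$ and $Q$ lie in $[\sigma_1^2,\sigma_2^2+D^2+5b^2]$. By (\ref{concave}), the integrand is at least a positive constant times $v^2U_3^2$. This proves the bound for $v\le b$.

For $v>b$, the point $\theta^\sharp$ does not depend on $v$. It suffices to show that $R(\theta)$ is nondecreasing in $v\ge b$ for fixed $w$. This holds for the regular part because $G$ is increasing. It holds for the outlier part because $A+v|z|$ is nonnegative and increasing in $v$, while
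\[
a\mapsto\E\rho(a+\|w\|_2Z)=\int_0^\infty\psi(t)\,\PP\big(|a+\|w\|_2Z|>t\big)\,dt
\]
is nondecreasing on $[0,\infty)$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{main}.}
Part (a). If $\ip{\theta-\theta_0}{u}<b$, then $v>0$ in (\ref{coord}), and $R(\theta^\sharp)<R(\theta)$ by Lemma \ref{key}(c). If also $\ip{\theta_0}{u}\le-b$, then $a^*:=\ip{\theta^*}{u}\le0$, and
\[
|\ip{\theta^\sharp}{u}|=|a^*+(v\wedge b)|\le|a^*|+v=|\ip{\theta}{u}|.
\]
Since $\theta^\sharp-\theta$ is parallel to $u$, we obtain
\begin{equation}\label{shrink}
J(\theta^\sharp)\le J(\theta).
\end{equation}
So $\theta$ is not a global minimizer.

Part (b). For $\rho(t)=|t|$ we have $L=1$ and $F'(t)=m\E[t/\sqrt{\sigma^2+t^2}]$. This is strictly increasing and equals $\kappa m$ at $t=b$. By (\ref{radial}), $R$ is strictly increasing along every ray from $\theta_0$ beyond distance $b$. A ball containing $\theta_0$ is convex, so (b) follows.

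Part (c). Take $\theta_0=-bu$ and $r=3b$, so that $\theta^*=0$. Part (a) gives $B(\rho,\delta)\ge b$, and part (b) gives equality for multiples of $|t|$.

Suppose now that $B(\rho,\delta)=b$ and that $\psi$ is not almost everywhere constant on $(0,\infty)$. Given $z$, the variable $A$ has a positive density on $(0,\infty)$. Hence $\E[|z|\psi(A)]<m\operatorname{ess\,sup}\psi$. Choose a positive random variable $A_1$ with a density, independent of $x$, such that $m\E\psi(A_1)>\E[|z|\psi(A)]$. Let $g_1$ be the conditional density of $bz+\sgn(z)A_1$.

The risk under $(1-h)g_u^*+hg_1$ has the form $R+hH$, where $R$ is the risk under $g_u^*$, the function $H$ is continuously differentiable, and
\[
\ip{\nabla H(\theta^*)}{u}=-\delta\big\{m\E\psi(A_1)-\E[|z|\psi(A)]\big\}<0.
\]
Thus $\ip{\nabla H}{u}<0$ on an open ball $V$ centered at $\theta^*$, of radius less than $b$.

The half-space $\{\ip{\theta-\theta_0}{u}\ge b\}$ meets $\{\|\theta-\theta_0\|_2\le b\}$ only at $\theta^*$. By part (a) and $B(\rho,\delta)=b$, the point $\theta^*$ is therefore the only minimizer of $R$ on $\{\|\theta\|_2\le r\}$. By compactness, a minimizer $\theta_h$ of $R+hH$ on this set lies in $V$ when $h>0$ is small. If $\theta_h$ had $v>0$, then $\theta_h^\sharp\in V$ would have smaller values of both $R$ and $H$. So $\theta_h$ lies in the half-space, and $B(\rho,\delta)=b$ forces $\theta_h=\theta^*$. But $\theta^*$ is an interior point, and $\nabla(R+hH)(\theta^*)=h\nabla H(\theta^*)\ne0$ by Lemma \ref{key}(b). This is a contradiction. \qed

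\medskip\noindent\textbf{Proof of Corollary \ref{cor}.}
Part (a). Let $\ip{\theta-\theta_0}{u}<b$. Assumption \ref{A2} is preserved when the argument of the loss is rescaled. Theorem \ref{main}(a) thus covers MM-functionals directly.

For the S-functional, Lemma \ref{key}(c) applied to $\rho(\cdot/S(\theta))$ gives $\E\rho((y-\ip{\theta^\sharp}{x})/S(\theta))<k$. The expected loss is nonincreasing in the scale, so $S(\theta^\sharp)<S(\theta)$.

For least trimmed squares, $h$ times the criterion at $\theta$ equals
\[
\max_{q>0}\big\{\E\min\big((y-\ip{\theta}{x})^2,q\big)-(1-h)q\big\},
\]
and the maximum is attained at the $h$-quantile of the squared residual. Apply Lemma \ref{key}(c) to the loss $\min(t^2,q)$, with $q$ the maximizer for $\theta^\sharp$. It shows that the criterion is strictly smaller at $\theta^\sharp$ than at $\theta$.

Part (b). The loss is strictly convex and the design is nondegenerate, so $R$ is strictly convex. The score $t/\sqrt{t^2+a^2}$ satisfies Assumption \ref{A2} with $L=1$, and $F'$ is increasing. Fix $t>b$. As $a\downarrow0$, $F'(t)\to m\E[t/\sqrt{\sigma^2+t^2}]>\kappa m$. By (\ref{radial}) and Theorem \ref{main}(c), $b\le B(\rho,\delta)\le t$ for small $a$. \qed

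\medskip\noindent\textbf{Proof of Theorem \ref{mono}.}
By rescaling, assume $\sigma=1$. Write $s_t=\sqrt{1+t^2}$, so that $\kappa=b/s_b$. Take $\theta_0=0$, outliers $\epsilon=Tz$ with $T>b$ chosen below, and $r=T$. For $\theta=tu+w$ with $w\perp u$, the function $R(\theta)/(1-\delta)$ equals
\[
G(1+t^2+\|w\|_2^2)+\kappa\,G((T-t)^2+\|w\|_2^2)
\]
up to an additive constant. As $G$ is strictly increasing, every minimizer has $w=0$ and $t\ge0$. By (\ref{G}), the function $\Gamma(a)=G(a^{-2})=\int_0^\infty\psi(y)\PP(|Z|>ay)\,dy$ is convex and strictly decreasing on $(0,\infty)$. For $w=0$ and $0\le t\le b$, the objective is
\[
\ell(t)=\Gamma(1/s_t)+\kappa\,\Gamma(1/(T-t)).
\]

Part (a). Here $\kappa\le1/3$. Take $T=b+s_b$ and put $k(t)=1/s_t+\kappa/(T-t)$. Then
\[
k'(t)=\frac{\kappa-j(t)}{(T-t)^2},\qquad j(t)=\frac{t(T-t)^2}{s_t^3},\qquad\frac{tj'(t)}{j(t)}=1-\frac{2t}{T-t}-\frac{3t^2}{1+t^2}.
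\]
The last expression is strictly decreasing, and at $t=b$ it equals $(1+\kappa)(1-3\kappa)\ge0$. So $j(t)<j(b)=\kappa$ on $[0,b)$, and hence $k(t)<k(b)=(1+\kappa)/s_b$. By Jensen's inequality, for $0\le t<b$,
\[
\ell(t)\ge(1+\kappa)\,\Gamma\Big(\frac{k(t)}{1+\kappa}\Big)>(1+\kappa)\,\Gamma(1/s_b)=\ell(b).
\]
Every minimizer therefore has $t\ge b$.

Part (b). Take $T=1+b$. Suppose $t\ge0$ and $t+s_t<T$, and put $t'=T-s_t\in(t,b]$. Then $s_t<s_{t'}<s_t+t'-t=T-t$, and
\[
\ell(t)-\ell(t')=\kappa\{\Gamma(1/(T-t))-\Gamma(1/s_t)\}-\{\Gamma(1/s_{t'})-\Gamma(1/s_t)\}.
\]
Since $\Gamma$ is convex and strictly decreasing, this is positive provided
\[
\kappa\Big(\frac1{s_t}-\frac1{T-t}\Big)>\frac1{s_t}-\frac1{s_{t'}},\qquad\text{that is,}\qquad\frac{\kappa}{s_t+t'-t}>\frac{t+t'}{s_{t'}(s_t+s_{t'})}.
\]
As $\kappa\ge t'/s_{t'}$, it suffices that $t'(s_t+s_{t'})>(t+t')(s_t+t'-t)$. Using $t'^2-t^2=s_{t'}^2-s_t^2$, this rearranges to $s_t(s_t-t)>s_{t'}(s_{t'}-t')$. The last inequality holds because $s_t(s_t-t)=(1+t/s_t)^{-1}$ is strictly decreasing. Every minimizer thus satisfies $t+s_t\ge1+b$, which means $t\ge b(2+b)/(2+2b)$. \qed

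\medskip\noindent\textbf{Proof of Lemma \ref{unif}.}
Let $\varsigma_i$ be independent random signs. We use the contraction inequality \citep[Theorem 4.12]{lt}: if the $\varphi_i$ are $L$-Lipschitz with $\varphi_i(0)=0$, and $\mathcal T\subset\R^n$ is bounded, then
\[
\E\sup_{t\in\mathcal T}\Big|\sum_i\varsigma_i\varphi_i(t_i)\Big|\le2L\,\E\sup_{t\in\mathcal T}\Big|\sum_i\varsigma_it_i\Big|.
\]
Symmetrize, at the cost of a factor $2$. Then apply this inequality conditionally on the data, with $\varphi_i(t)=\rho(\epsilon_i-t)-\rho(\epsilon_i)$ and $t_i=\ip{\Delta}{x_i}$. The result follows because $n^{-1/2}\sum_i\varsigma_ix_i$ has the law of $x$. \qed

\medskip
Below, $\mathcal E$ denotes the supremum on the left side of Lemma \ref{unif}.

\medskip\noindent\textbf{Proof of Theorem \ref{finite}.}
Take $\mathcal D=\{\|\Delta\|_2\le2r\}$. By Markov's inequality, $\mathcal E\le8Lr\beta^{-1}\sqrt{p/n}$ with probability at least $1-\beta$.

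Part (a). Write $\hat\theta_n$ as in (\ref{coord}). There is nothing to prove if $v\le0$. If $v>0$, then $\hat\theta_n^\sharp$ is feasible by (\ref{shrink}), so $\hat R_n(\hat\theta_n)\le\hat R_n(\hat\theta_n^\sharp)$. Lemma \ref{key}(c) with $D=2r$ gives $c(v\wedge b)^3\le2\mathcal E$. The claim follows from $|\ip{\hat\theta_n-\theta_0}{u}|\ge b-(v\wedge b)$.

Part (b). Suppose $t=\|\hat\theta_n-\theta_0\|_2>b$. The point $\tilde\theta=\theta_0+(b/t)(\hat\theta_n-\theta_0)$ is feasible. The function $F''(a)=m\E[\sigma^2(\sigma^2+a^2)^{-3/2}]$ is bounded away from zero on $[b,2r]$. Integrating (\ref{radial}) therefore gives
\begin{equation}\label{growth}
R(\hat\theta_n)-R(\tilde\theta)\ge c'(t-b)^2,
\end{equation}
where $c'>0$ depends only on $f_0,\delta,r$. The left side is at most $2\mathcal E$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{sparse}.}
Take $\mathcal D=\{\|\Delta\|_1\le M\}$ with $M=r\sqrt{s_0}+C_0/\lambda_n$, where $C_0$ is chosen below. We have $\E\|x\|_\infty\le\sqrt{2\log(2p)}$. So Lemma \ref{unif} gives $\mathcal E\le C'a_n$ with probability at least $1-\beta/2$, where $C'$ depends only on $L,r,C_0,\beta$. Note also that $2\|\theta_0\|_1\le r\sqrt{s_0}$.

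Part (a). Since $\E\sigma<\infty$ and $\E\sigma_*\le b/\kappa$, we have $\E|\epsilon|<\infty$. Choose $C_0=2L\E|\epsilon|/\beta$. Then $\hat R_n(\theta_0)\le C_0$ with probability at least $1-\beta/2$. On this event, $\hat L_n(\hat\theta_n)\le\hat L_n(\theta_0)$ and $\hat R_n\ge0$ give $\|\hat\theta_n\|_1\le\|\theta_0\|_1+C_0/\lambda_n$.

Write $\hat\theta_n$ as in (\ref{coord}). Again we may suppose $v>0$. By (\ref{shrink}), $\hat\theta_n^\sharp$ is feasible and $\|\hat\theta_n^\sharp\|_1\le\|\hat\theta_n\|_1$. Hence both points lie in $\theta_0+\mathcal D$, and $\hat R_n(\hat\theta_n)\le\hat R_n(\hat\theta_n^\sharp)$. As before, $c(v\wedge b)^3\le2\mathcal E$, which proves (a).

Part (b). Choose $C_0=4r$. The error never exceeds $2r$, so by enlarging $C$ we may assume $C'a_n\le r$. For feasible $\theta$ we have $R(\theta)\ge-2r$. If moreover $\|\theta-\theta_0\|_1=M$, then
\[
\hat L_n(\theta)-\hat L_n(\theta_0)\ge-2r-\mathcal E+\lambda_n(M-2\|\theta_0\|_1)\ge r>0.
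\]
Since $\hat L_n$ is convex, it follows that $\hat\theta_n\in\theta_0+\mathcal D$.

Suppose $t=\|\hat\theta_n-\theta_0\|_2>b$, and define $\tilde\theta$ as in the previous proof. Off the support of $\theta_0$, the entries of $\tilde\theta$ are no larger in absolute value than those of $\hat\theta_n$. Thus $\|\tilde\theta\|_1-\|\hat\theta_n\|_1\le2r\sqrt{s_0}$. Now $\hat L_n(\hat\theta_n)\le\hat L_n(\tilde\theta)$ and (\ref{growth}) give $c'(t-b)^2\le2\mathcal E+2r\lambda_n\sqrt{s_0}$. \qed

\medskip\noindent\textbf{Proof of Proposition \ref{huber}.}
By (\ref{radial}), $F'$ increases strictly from $0$ to $\alpha m$. Gaussian integration by parts gives $F'(t)=t\,\PP(\sqrt{\sigma^2+t^2}\,|Z|\le\alpha)$. Let $t$ solve $F'(t)=\kappa\alpha m$. Then $B(\rho,\delta)\le t$ by (\ref{radial}) with $L=\alpha$.

For the reverse inequality, take outliers $\epsilon=tz+\sgn(z)A_1$, with $A_1$ uniform on $[\alpha,\alpha+1]$. Then $\nabla R(\theta_0+tu)=\{(1-\delta)F'(t)-\delta\alpha m\}u=0$. By convexity, $\theta_0+tu$ is a global minimizer.

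As $\delta\to1/2$, both $t$ and $b$ tend to infinity, and
\[
1-\frac{\sigma^2+\alpha^2/3}{2t^2}+O(t^{-4})=\frac{F'(t)}{\alpha m}=\kappa=1-\frac{\sigma^2}{2b^2}+O(b^{-4}).
\]
This gives the limit. \qed

\medskip\noindent\textbf{Proof of Proposition \ref{welsch}.}
Put $\gamma=1-\kappa$, so that $1-2\delta\le\gamma\le2(1-2\delta)$. Multiply responses and parameters by $\sqrt\alpha$. The tuning parameter becomes $1$, the noise level becomes $a=\sqrt\alpha\,\sigma$, and the ratio of bias to noise level is unchanged. With $\Delta=\theta-\theta_0$, minimizing $R$ amounts to maximizing
\[
K(\Delta)=(1+a^2+\|\Delta\|_2^2)^{-1/2}+\kappa K_g(\Delta),\qquad K_g(\Delta)=\E_g\,e^{-(\epsilon-\ip{\Delta}{x})^2/2}\in[0,1].
\]

\emph{Upper bound.} Choose $a$ with $(1+a^2)^{-1/2}=1-\gamma/2$, so that $a^2\ge\gamma$. A maximizer satisfies $K(\Delta)\ge K(0)\ge1-\gamma/2$. Hence $(1+a^2+\|\Delta\|_2^2)^{-1/2}\ge\gamma/2$, and $\|\Delta\|_2/a\le2\gamma^{-3/2}$.

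\emph{Lower bound.} By Theorem \ref{main}(c), it suffices to treat $\gamma$ below a small absolute constant. Take $\theta_0=0$, $r=T\ge1$ and outliers $\epsilon=\sgn(z)\max(T|z|,1)$. The density of $T|z|$ is at most $m/T$. With $I_0=\int_0^1e^{-y^2/2}dy\ge5/6$, this gives
\begin{equation}\label{far}
K_g(Tu)\ge1-\frac mT(1-I_0).
\end{equation}
Put $k_h(y)=\E e^{-(y+hZ)^2/2}=(1+h^2)^{-1/2}e^{-y^2/(2+2h^2)}$, so that $\int_0^\infty k_h=1/m$. For $\Delta=\tau Tu+w$ with $|\tau|\le1/2$ and $w\perp u$, the same density bound gives
\begin{equation}\label{near}
K_g(\Delta)\le\frac mT\,I(\tau,\|w\|_2)\le\frac3T,
\end{equation}
where
\[
I(\tau,h)=\int_0^1k_h(1-\tau y)\,dy+\frac1{1-\tau}\int_{1-\tau}^\infty k_h(y)\,dy .
\]

Suppose first that $(1+a^2)^{-1/2}<\kappa$. Then (\ref{far}) and (\ref{near}) show that, for all large $T$, every maximizer has $\|\Delta\|_2>T/2$. The maximum bias is infinite in this case.

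Otherwise $a^2\le\kappa^{-2}-1\le3\gamma\le1$ for small $\gamma$. Take $T=1/(50\gamma)$. By (\ref{far}),
\[
K(Tu)\ge1-\gamma-\frac mT(1-I_0)+\frac1T-\frac1{T^3}.
\]
The function $I$ is continuous, and $I(0,0)=e^{-1/2}+1/m-I_0$. Choose an absolute constant $d\in(0,1/2)$ such that $I(\tau,h)\le I(0,0)+0.01$ for $|\tau|\le d$ and $0\le h\le d$. For $\|\Delta\|_2\le d$, (\ref{near}) gives
\[
K(Tu)-K(\Delta)\ge\frac mT\big(2I_0-1-e^{-1/2}-0.01\big)-\gamma-\frac1{T^3}\ge\frac{0.039-0.02}{T}-\frac1{T^3}.
\]
This is positive for small $\gamma$. For $d<\|\Delta\|_2\le T/2$ we have $K(\Delta)\le(1+d^2)^{-1/2}+3/T$, which is also less than $K(Tu)$ for small $\gamma$. So every maximizer has $\|\Delta\|_2>T/2$, and
\[
\frac{B(\rho_\alpha,\delta)}{\sigma}\ge\frac{T}{2a}\ge\frac{\gamma^{-3/2}}{100\sqrt3}.
\]
This proves the lower bound. \qed

\end{document}
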